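# A Short Convergence Proof for Simultaneous Optimization of Geodesics and Fréchet Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *GEORCE-FM* algorithm of Rygaard, Hauberg and Markvorsen updates a Fréchet mean together with the geodesics that join it to the data. Their main theorem asserts global convergence and local quadratic convergence. We give a proof of about one page, based on the fact that the update is a preconditioned gradient step. Global convergence follows by continuity. For the local statement, we show that an exact line search that returns the unit step near a strict local minimum forces the preconditioner to equal the Hessian there. Neither convexity nor an invertible Hessian is assumed. The printed theorem needs two clarifications, and we show that it is false without them. The limit is in general only stationary, and the unit step must be the outcome of the exact line search rather than be imposed.

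**Keywords:** Fréchet Mean, Riemannian Manifolds, Finsler Manifolds, Preconditioning, Line Search

**Mathematics Subject Classification:** 53C22, 65K05, 90C30

## 1 Introduction

A Fréchet mean rarely comes with a formula. For points $a_1,\dots,a_N$ on a Riemannian manifold and weights $w_i>0$, it is a minimizer of

$$y\mapsto\sum_{i=1}^N w_i\,\mathrm{dist}^2(y,a_i),$$

where each distance is itself the value of a variational problem. Rygaard, Hauberg and Markvorsen [1] avoid this nesting by minimizing one discrete energy over the mean and all connecting curves. Their algorithm, *GEORCE-FM*, extends the geodesic solver *GEORCE* [2].

Their main theorem [1, Proposition 4] has two parts. First, from any feasible start, the energies converge to a (local) minimum. Second, convergence is quadratic near a strongly unique local minimum, provided that the step size there is $\alpha^*=1$. The argument in [1] passes through a feasibility lemma, a descent lemma with remainders in both states and controls, a convexity lemma and a comparison of energy gaps.

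**In this paper**, we derive both parts from one identity for the update, using only elementary calculus. The whole proof is Appendices A.1–A.3. Taken word for word, the theorem is not true, so we say at once what is proved.

- *Global part.* Every accumulation point in the chart is stationary, and the energies converge to its energy. This value is a local minimum under the standing assumption of [2] that stationary points are minima, which the proof in [1] uses tacitly. Without that assumption the claim fails.
- *Local part.* Algorithm 1 of [1] defines $\alpha^*$ by exact line search. With this definition, we prove the claim at every strict local minimum. If the accompanying words "no line search" are taken to mean that the unit step is simply imposed, the claim fails.

## 2 Background and related work

**The discrete energy** is defined in a chart with open domain $U\subseteq\mathbb R^d$ and a smooth, symmetric, positive definite metric matrix $G$. A feasible configuration consists of nodes $x_{t,i}\in U$, for $0\le t\le T$ and $1\le i\le N$, with $x_{0,i}=a_i$ and a common end point $x_{T,i}=y$. We collect the interior nodes and $y$ in one vector

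$$x\in\Omega:=U^{N(T-1)+1}\subseteq\mathbb R^n .$$

The set $\Omega$ is open, so no constraints remain. With controls $u_{t,i}=x_{t+1,i}-x_{t,i}$, the energy is

$$E(x)=\sum_{i=1}^N\sum_{t=0}^{T-1}w_i\,u_{t,i}^\top G(x_{t,i})\,u_{t,i}.$$

A direction $h\in\mathbb R^n$ is indexed in the same way, with $h_{0,i}=0$ and a common last entry $h_{T,i}=h_y$. We write $\delta h_{t,i}=h_{t+1,i}-h_{t,i}$. Inner products, norms and gradients are Euclidean, and $x$ is *stationary* if $\nabla E(x)=0$.

The variable $z=(x,u,y)$ of [1] is an injective affine function of our $x$. Distances in the two variables are therefore equivalent, and quadratic estimates transfer between them.

**A strict local minimum** is a point $x^*$ with $E(x)>E(x^*)$ for all nearby $x\ne x^*$. This is all that we use of "strongly unique". The regularity assumption in [1, Appendix A.3] is strict convexity along segments ending at the local minimum $x^*$. It implies strictness, since

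$$E(x^*)\le E\big(\tfrac12(x+x^*)\big)<\tfrac12\big(E(x)+E(x^*)\big).$$

Strong uniqueness in the classical sense [3] means $E(x)-E(x^*)\ge K\|x-x^*\|$ for some $K>0$. The local argument in [1] starts from a linear comparison of this kind. No such bound holds at a stationary point of a differentiable function, so a different argument is needed.

**Convergence of preconditioned descent.** The closest earlier proofs are those of [1, 2]. The summation by parts in Lemma 1 appears there for particular directions, and we carry it out for all directions at once. It identifies the update as a discrete Sobolev gradient [4] for an inner product that depends on the iterate. This viewpoint is established for other energies [5, 6].

Our global argument is the classical one of Zangwill [7] and Polak [8]; compare [9, Proposition 1.2.1]. It is also classical that a smooth iteration with zero derivative at a fixed point converges quadratically [10, Chapter 10]. Dennis and Moré [11] characterize superlinear convergence by agreement of the preconditioner with a nonsingular Hessian along the steps. What we add is the deduction of this agreement from $\alpha^*=1$. For that we perturb the energy by a linear term, a standard device known as tilting [12]. None of these results is needed as an input below.

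## 3 GEORCE-FM

At the current point $x\in\Omega$, the algorithm freezes

$$G_{t,i}=G(x_{t,i}),\qquad \nu_{t,i}=\nabla_\xi\big[w_i\,u_{t,i}^\top G(\xi)\,u_{t,i}\big]\Big|_{\xi=x_{t,i}}.$$

It then solves the following linear system for new controls $\tilde u$, a new end point $\tilde y$ and multipliers $\mu$:

$$
\begin{aligned}
&2w_iG_{t,i}\tilde u_{t,i}+\mu_{t,i}=0, && 0\le t\le T-1,\ \ 1\le i\le N,\\
&\nu_{t,i}+\mu_{t,i}=\mu_{t-1,i}, && 1\le t\le T-1,\ \ 1\le i\le N,\\
&\textstyle\sum_{i=1}^N\mu_{T-1,i}=0,\\
&\textstyle\sum_{t=0}^{T-1}\tilde u_{t,i}=\tilde y-a_i, && 1\le i\le N.
\end{aligned}\tag{1}
$$

Let $\tilde x$ be the configuration with controls $\tilde u$, and let $p(x)=\tilde x-x$ be the proposed step. We will not need the closed form of the solution. Instead, define a symmetric matrix $P(x)$ by

$$\langle P(x)h,h'\rangle=\sum_{i=1}^N\sum_{t=0}^{T-1}2w_i\,\langle G_{t,i}\,\delta h_{t,i},\,\delta h'_{t,i}\rangle .$$

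It depends smoothly on $x$. It is positive definite, because $\delta h=0$ and $h_{0,i}=0$ imply $h=0$.

**Lemma 1.** *System (1) has exactly one solution, and*

$$p(x)=-P(x)^{-1}\nabla E(x).$$

*Proof.* See Appendix A.1. ∎

The iteration is $x^{(k+1)}=x^{(k)}+\alpha_k\,p(x^{(k)})$. We run it without a stopping tolerance, so it remains at a stationary point once it reaches one. Two rules for $\alpha_k$ occur in [1].

- *Exact line search*, as in its Algorithm 1. The step $\alpha^*$ minimizes $E(x+\alpha p)$ over all real $\alpha$ with $x+\alpha p\in\Omega$. This rule presupposes that a minimizer exists.
- *Armijo backtracking* [13], as in its implementation. For fixed $\rho,\sigma\in(0,1)$, the step is the first $\alpha$ among $1,\rho,\rho^2,\dots$ such that $x+\alpha p\in\Omega$ and $E(x+\alpha p)\le E(x)+\sigma\alpha\langle\nabla E(x),p\rangle$.

**Convergence results.** Write $E^{(k)}=E(x^{(k)})$.

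**Theorem 2 (Convergence properties).**

1. *Global convergence. For either rule and any feasible start, $E^{(k)}$ is non-increasing and convergent. Every accumulation point $\bar x\in\Omega$ of the iterates is stationary, and $E^{(k)}\to E(\bar x)$. In particular, if stationary points are local minima, then $E(\bar x)$ is a local minimum value. When $U=\mathbb R^d$, an accumulation point always exists.*

2. *Local quadratic convergence. Let $x^*$ be a strict local minimum of $E$. Suppose that the exact line search gives $\alpha^*=1$ at all non-stationary points near $x^*$. Then $\nabla^2E(x^*)=P(x^*)$, and there are $\epsilon,c>0$ such that its iterates satisfy*

$$\|x^{(k+1)}-x^*\|\le c\,\|x^{(k)}-x^*\|^2\quad\text{whenever }\|x^{(k)}-x^*\|<\epsilon.\tag{2}$$

*Proof.* See Appendix A.2 for part 1 and Appendix A.3 for part 2. ∎

For $U\neq\mathbb R^d$, the existence of an accumulation point in $\Omega$ is our precise form of the assumption in [1] that the computation stays within the chart. The proof in [1] likewise takes a limit point for granted.

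The same computation determines when an imposed unit step is quadratically convergent.

**Proposition 3.** *Let $x^*$ be stationary. The iteration with $\alpha_k=1$ satisfies (2) for some $\epsilon,c>0$ if and only if $\nabla^2E(x^*)=P(x^*)$. This in turn holds if and only if*

$$\partial_jG(x^*_{t,i})\,u^*_{t,i}=0\qquad\text{and}\qquad (u^*_{t,i})^\top\,\partial_j\partial_lG(x^*_{t,i})\,u^*_{t,i}=0\tag{3}$$

*for all $1\le t\le T-1$ and all $i,j,l$.*

*Proof.* See Appendix A.4. ∎

## 4 Extension to Finsler manifolds

In the Finslerian scheme of [1], the matrix $G(x_{t,i},u_{t,i})$ also depends on the control. It is smooth and positive definite for $u_{t,i}\ne0$, so we restrict $\Omega$ to the open set where no control vanishes. The first equation of (1) gains the term

$$\zeta_{t,i}=\nabla_v\big[w_i\,u_{t,i}^\top G(x_{t,i},v)\,u_{t,i}\big]\Big|_{v=u_{t,i}},$$

and $\langle\nabla E,h\rangle$ gains $\sum_{i,t}\langle\zeta_{t,i},\delta h_{t,i}\rangle$. With $\mu_{t,i}=-2w_iG_{t,i}\tilde u_{t,i}-\zeta_{t,i}$, the final expression in (4) below is unchanged. Hence Lemma 1 still holds.

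Apart from its assertion about $U=\mathbb R^d$, Theorem 2 uses only Lemma 1, the bound $E\ge0$, and the smoothness of $E$ and of the positive definite matrix $P$. With that one exception, it therefore holds for the Finslerian scheme.

## 5 Examples

**The line.** Let $d=1$, $U=\mathbb R$, $N=2$, $w_1=w_2=1$ and $T\ge2$. Take

$$G(\xi)=\exp\big(\kappa\sin^2\pi\xi\big),\qquad a_1=-T,\quad a_2=T.$$

For every $\kappa\in\mathbb R$ this manifold is isometric to the Euclidean line. It is thus complete and strongly convex, and the Fréchet mean is unique. Let $x^*$ be the equally spaced configuration $x^*_{t,1}=t-T$, $x^*_{t,2}=T-t$.

**Proposition 4.** *Let the Armijo constant satisfy $\sigma<\frac12$.*

1. *For all but countably many $\kappa\le-1$, no local minimum of $E$ has energy $2T$. Nevertheless, there is a non-stationary start from which both rules give $E^{(k)}=2T$ for all $k\ge1$. For Armijo backtracking, the default initialization of [1] is also such a start.*

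2. *For small $\kappa>0$, the point $x^*$ is the unique global minimum and has positive definite Hessian. Armijo backtracking returns the unit step throughout a neighborhood of $x^*$. Nevertheless, (2) fails.*

*Proof.* See Appendix A.5. ∎

More generally, every stationary point is a feasible start from which the algorithm does not move. So the energies can converge to a local minimum value from every start only if every stationary value is a local minimum value. By Theorem 2, this condition is also sufficient whenever the iterates accumulate in $\Omega$.

**The sphere.** In stereographic coordinates, $G=\lambda I$ with $\lambda(\xi)=4(1+\|\xi\|^2)^{-2}$. The gradient of $\lambda$ vanishes only at the origin, where its Hessian is $-16I$. For $T\geq2$, condition (3) therefore forces $u^*_{t,i}=0$ for all $t\ge1$. Stationarity in $x_{1,i}$ then gives $u^*_{0,i}=0$. Thus the unit-step iteration on the sphere satisfies (2) only if all data points coincide.

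## 6 Conclusion

Both convergence properties of *GEORCE-FM* follow from the identity $p=-P^{-1}\nabla E$. Positivity and continuity of $P$ give the global statement. An exact step equal to one gives $P=\nabla^2E$ at the minimum, and hence the local statement.

**Limitations.** By Proposition 4, we cannot remove the distinction between stationary points and minima, or replace the exact step by an imposed one. The hypothesis $\alpha^*=1$ holds for a constant metric on $\mathbb R^d$, but it is restrictive, since it implies (3). When (3) fails, the error after a unit step has the nonzero linear term in (6) below. We do not treat the adaptive variant of [1] or the limit $T\to\infty$ considered in [2].

## Appendix A Proofs and derivations

### A.1 Update scheme

The last equation of (1) says that the new curves share an end point. Equivalently, $\tilde u=u+\delta p$ and $\tilde y=y+p_y$ for a unique $p\in\mathbb R^n$. The first equation defines $\mu_{t,i}=-2w_iG_{t,i}\tilde u_{t,i}$. The product rule gives

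$$\langle\nabla E(x),h\rangle=\sum_{i,t}\Big(\langle2w_iG_{t,i}u_{t,i},\delta h_{t,i}\rangle+\langle\nu_{t,i},h_{t,i}\rangle\Big).$$

Add $\langle P(x)p,h\rangle$ and sum by parts, using $h_{0,i}=0$:

$$
\begin{aligned}
\langle\nabla E(x)+P(x)p,\,h\rangle
&=\sum_{i,t}\Big(\langle-\mu_{t,i},\delta h_{t,i}\rangle+\langle\nu_{t,i},h_{t,i}\rangle\Big)\\
&=\sum_{i}\sum_{t=1}^{T-1}\langle\nu_{t,i}+\mu_{t,i}-\mu_{t-1,i},\,h_{t,i}\rangle-\Big\langle\sum_i\mu_{T-1,i},\,h_y\Big\rangle .
\end{aligned}\tag{4}
$$

This vanishes for all $h$ exactly when the two middle equations of (1) hold. Hence (1) is equivalent to $P(x)p=-\nabla E(x)$, and $P(x)$ is invertible. ∎

### A.2 Global convergence

Put $q(x)=-\langle\nabla E(x),p(x)\rangle=\langle P(x)p(x),p(x)\rangle$. By Lemma 1, $p$ and $q$ are continuous, and $q>0$ at non-stationary points.

Let $\bar x\in\Omega$ be non-stationary. The derivative of $E$ at $\bar x$ along $p(\bar x)$ is $-q(\bar x)<-\sigma q(\bar x)$. So for some power $\beta=\rho^m$, the conditions

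$$x+\beta p(x)\in\Omega,\qquad E(x+\beta p(x))<E(x)-\sigma\beta\,q(x)$$

hold at $x=\bar x$. In particular, backtracking terminates. Both conditions are open, so they hold with the same $\beta$ on a neighborhood of $\bar x$. There, backtracking stops at a step of at least $\beta$, and the exact search does at least as well as the step $\beta$. Under either rule, every iterate in this neighborhood satisfies

$$E^{(k+1)}\le E^{(k)}-\sigma\beta\,q(x^{(k)}).\tag{5}$$

The sequence $E^{(k)}$ is non-increasing and nonnegative, so it converges. If a subsequence of the iterates tended to $\bar x$, then (5) would give $q(\bar x)\le0$, a contradiction. Thus every accumulation point in $\Omega$ is stationary. By continuity, its energy is $\lim E^{(k)}$.

Finally, let $U=\mathbb R^d$ and consider the closed set $\{E\le E^{(0)}\}$. If $x_{t,i}$ is bounded on this set, then $G(x_{t,i})\succeq bI$ there for some $b>0$. Hence $w_ib\|u_{t,i}\|^2\le E^{(0)}$, and $x_{t+1,i}$ is bounded too. Induction from $x_{0,i}=a_i$ shows that the set is compact. So the exact step exists, and the iterates have an accumulation point. ∎

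### A.3 Local convergence

Write $P_*=P(x^*)$ and $H_*=\nabla^2E(x^*)$. Since $\nabla E(x^*)=0$, Lemma 1 and Taylor's theorem give

$$x+p(x)-x^*=(I-P_*^{-1}H_*)(x-x^*)+O(\|x-x^*\|^2).\tag{6}$$

It therefore suffices to prove $H_*=P_*$.

Fix $v\in\mathbb R^n\setminus\{0\}$. We first find points near $x^*$ whose step is almost parallel to $v$. Choose a closed ball $B\subset\Omega$ centered at $x^*$ on which $x^*$ is the only minimizer of $E$. For $s>0$, let $x_s$ minimize $E(x)+s\langle P_*v,x\rangle$ over $B$. As $s\to0$, every accumulation point of $x_s$ minimizes $E$ over $B$, so $x_s\to x^*$. For small $s$, the point $x_s$ is thus interior to $B$, and $\nabla E(x_s)=-sP_*v\ne0$. By Lemma 1, the step $p_s=p(x_s)$ satisfies

$$p_s/s=P(x_s)^{-1}P_*v\longrightarrow v .$$

Now let $\varphi(\alpha)=E(x_s+\alpha p_s)$. For small $s$, the segment from $x_s$ to $x_s+p_s$ lies in the interior of $B$. We have $\varphi'(0)=-\langle P(x_s)p_s,p_s\rangle$, and $\varphi'(1)=0$ because $\alpha^*=1$. The mean value theorem for $\varphi'$ gives a point $\xi_s$ on the segment with

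$$\langle\nabla^2E(\xi_s)\,p_s,p_s\rangle=\langle P(x_s)\,p_s,p_s\rangle .$$

Divide by $s^2$ and let $s\to0$ to obtain $\langle H_*v,v\rangle=\langle P_*v,v\rangle$. Both matrices are symmetric and $v$ is arbitrary, so $H_*=P_*$. ∎

This completes the proof of Theorem 2. The remaining subsections concern its sharpness.

### A.4 Criterion for the unit step

Expansion (6) holds at every stationary point, and it proves the first equivalence in Proposition 3. For the second, differentiate $E$ twice. With derivatives of $G$ taken at $x^*_{t,i}$,

$$\langle(H_*-P_*)h,h\rangle=\sum_i\sum_{t=1}^{T-1}w_i\Big(4\big\langle\delta h_{t,i},\,DG[h_{t,i}]\,u^*_{t,i}\big\rangle+\big\langle u^*_{t,i},\,D^2G[h_{t,i},h_{t,i}]\,u^*_{t,i}\big\rangle\Big).$$

Condition (3) makes this form vanish. Conversely, suppose that it vanishes. The only term coupling $h_{t,i}$ with $h_{t+1,i}$ is $4w_i\langle h_{t+1,i},DG[h_{t,i}]u^*_{t,i}\rangle$, so the first condition in (3) holds. Each remaining term involves a single interior node and must vanish separately, which gives the second condition. ∎

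### A.5 Counterexamples

Write $E_\kappa$ for the energy in Proposition 4. The Euclidean energy $E_0$ is a strictly convex quadratic, with minimizer $x^*$ and minimum $2T$. At the integers we have $G=1$, $G'=0$ and $G''=2\pi^2\kappa$. Thus, at any configuration whose interior nodes are integers,

$$E_\kappa=E_0,\qquad\nabla E_\kappa=\nabla E_0,\qquad P=\nabla^2E_0.\tag{7}$$

In particular, $x^*$ is stationary for every $\kappa$. The formula in A.4 gives

$$\langle H_*h,h\rangle=\langle P_*h,h\rangle+2\pi^2\kappa\sum_{i=1}^2\sum_{t=1}^{T-1}h_{t,i}^2.\tag{8}$$

*Part 1.* Let $\kappa\le-1$. If all free entries of $h$ equal $1$, then (8) equals $4+4\pi^2\kappa(T-1)<0$. So $x^*$ is not a local minimum.

From any start with integer interior nodes, (7) shows that $p$ is the Newton step for $E_0$. The unit step lands at $x^*$ and lowers the energy by $q/2$, so backtracking accepts it. The default start consists of straight lines to the first data point. Its nodes $x_{t,1}=-T$ and $x_{t,2}=T-2t$ are integers, so it is covered.

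For a start that serves both rules, take $x^*$ and change only $y$ to $1$. This point is non-stationary, and the step moves only $y$. Then $E_\kappa=E_0$ along the entire search line, so the exact search also lands at $x^*$. In each case $E^{(k)}=2T$ for $k\ge1$.

It remains to exclude other local minima with this energy. Suppose that, for uncountably many $\kappa\le-1$, some local minimum $x_\kappa$ of $E_\kappa$ has energy $2T$. Each $x_\kappa$ minimizes $E_\kappa$ over a ball that contains it and has rational center and radius. Two parameters $\kappa<\kappa'$ must share such a ball. Since every term of the energy is non-decreasing in $\kappa$,

$$2T=E_\kappa(x_\kappa)\le E_\kappa(x_{\kappa'})\le E_{\kappa'}(x_{\kappa'})=2T .$$

Equality forces each term at $x_{\kappa'}$ to have $u_{t,i}=0$ or $\sin\pi x_{t,i}=0$. Hence $E_0(x_{\kappa'})=2T$, and so $x_{\kappa'}=x^*$. This is a contradiction, because $x^*$ is not a local minimum.

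*Part 2.* For $\kappa>0$ we have $E_\kappa\ge E_0$, with equality at $x^*$. So $x^*$ is the unique global minimum. By (8), $H_*$ is positive definite and differs from $P_*$. Proposition 3 shows that the unit step violates (2).

Since $P_*$ does not depend on $\kappa$ and $\sigma<\frac12$, we have $H_*\prec2(1-\sigma)P_*$ for small $\kappa$. For $x$ near $x^*$, Taylor's theorem and continuity then give a point $\xi$ between $x$ and $x+p$ with

$$E(x+p)-E(x)=-\langle P(x)p,p\rangle+\tfrac12\langle\nabla^2E(\xi)p,p\rangle\le-\sigma\langle P(x)p,p\rangle .$$

Thus backtracking accepts the unit step throughout a neighborhood of $x^*$. ∎

## References

1. F. M. Rygaard, S. Hauberg and S. Markvorsen. Simultaneous optimization of geodesics and Fréchet means. arXiv:2511.04301 (2025).
2. F. M. Rygaard and S. Hauberg. GEORCE: A fast new control algorithm for computing geodesics. arXiv:2505.05961 (2025).
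3. L. Cromme. Strong uniqueness: A far-reaching criterion for the convergence analysis of iterative procedures. *Numer. Math.* 29, 179–193 (1978).
4. J. W. Neuberger. *Sobolev Gradients and Differential Equations*. Springer (1997).
5. P. Henning and D. Peterseim. Sobolev gradient flow for the Gross–Pitaevskii eigenvalue problem: Global convergence and computational efficiency. *SIAM J. Numer. Anal.* 58, 1744–1772 (2020).
6. S. Zheng and X. Zhang. Riemannian Hessian analysis of Sobolev gradient flows for the Gross–Pitaevskii ground state problem. arXiv:2610.12833 (2026).
7. W. I. Zangwill. *Nonlinear Programming: A Unified Approach*. Prentice-Hall (1969).
8. E. Polak. *Computational Methods in Optimization: A Unified Approach*. Academic Press (1971).
9. D. P. Bertsekas. *Nonlinear Programming*, 2nd edn. Athena Scientific (1999).
10. J. M. Ortega and W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press (1970).
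11. J. E. Dennis, Jr. and J. J. Moré. A characterization of superlinear convergence and its application to quasi-Newton methods. *Math. Comp.* 28, 549–560 (1974).
12. R. A. Poliquin and R. T. Rockafellar. Tilt stability of a local minimum. *SIAM J. Optim.* 8, 287–299 (1998).
13. L. Armijo. Minimization of functions having Lipschitz continuous first partial derivatives. *Pacific J. Math.* 16, 1–3 (1966).
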